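\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Deterministic Communication Cost of\\ Proper Collaborative Learning of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting lets collaborating players learn with little communication, but it returns a vote over hypotheses instead of a member of the class. We determine, up to factors polylogarithmic in the dimension, what it costs two deterministic players to agree on an actual halfspace. On a worst-case domain of $n\ge 2^{d^2}$ points in $\R^d$ the cost is $\tilde\Theta(d^2\log n)$ bits, whereas $\tilde O(d\log n)$ bits suffice for improper learning. The same tight bound holds for convex set disjointness and for two-party linear programming. For deterministic protocols and this range of $n$, this closes the factor-$d$ gap left by Braverman, Kol, Moran, and Saxena. We pack $\Omega(d)$ search problems, each of cost $\tilde\Omega(d\log n)$, into a single $d$-dimensional linear program. We then prove their hardness with an adversary that tracks information one digit at a time.
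\end{abstract}

\section{Introduction}

In collaborative learning \cite{BHPQ}, several players hold data labeled by one target from a class $H$. In the \emph{centralized} version they must agree on one classifier that is accurate for each of them. Blum, Heinecke, and Reyzin \cite{BHR} asked how much the players need to communicate, and showed that boosting makes the number of transmitted samples nearly linear in the VC-dimension and logarithmic in the inverse error.

This saving changes the form of the output, which is now a vote over many hypotheses. Often a member of $H$ is what is wanted. Two hospitals building a linear risk score need one list of weights that a clinician can read, and a vote over many such lists will not do. A learner whose output lies in $H$ is called \emph{proper}. For halfspaces, proper learning amounts to solving a linear program whose constraints are divided between the players, so its cost is also a basic question in distributed optimization.

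This cost has been unknown even for two players. For data drawn from a domain of $n$ points in $\R^d$, Braverman, Kol, Moran, and Saxena \cite{BKMS} gave a deterministic improper protocol using $\tilde O(d\log n)$ bits, and asked whether a proper protocol can match it. For deciding whether a consistent halfspace exists, they left a gap between $\Omega(d\log (n/d))$ and $\tilde O(d^2\log n)$.

We show that for deterministic protocols the larger bound is the truth. For every $n\ge 2^{d^2}$ there is a domain on which both tasks require
\[
\Omega\left(\frac{d^2\log n}{\log^4 d}\right)
\]
bits. Properness therefore costs a factor of $\tilde\Theta(d)$. Fooling sets and other covering arguments cannot prove this, because both answers have certificates of $O(d\log n)$ bits. One can name a separating halfspace, of which there are $n^{O(d)}$, or name $O(d)$ points that cannot be separated.

Our lower bound concerns deterministic protocols run on fixed data sets, over a large domain that we construct. The hard instances are easy for randomized protocols, and we do not determine the randomized complexity. Proofs omitted from the main text are in the Appendix.

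\section{Previous work}

Distributed boosting was developed in \cite{BBFM,DPSV}. It was brought to the collaborative setting in \cite{BHR}, where $k$ players reach error $\epsilon$ by transmitting $\tilde O(d\log k\log(1/\epsilon))$ samples. Kane, Livni, Moran, and Yehudayoff \cite{KLMY} studied proper learning by deterministic two-party protocols. For halfspaces they showed that $\tilde O(d^3\log(1/\epsilon))$ transmitted samples suffice and that $\tilde\Omega(d+\log(1/\epsilon))$ are needed. Distributed linear programming is studied in \cite{VWW,GLPSWY}, and in low dimension in \cite{AKZ}. The closest work is \cite{BKMS}, whose results we recall.

\begin{theorem}[\cite{BKMS}]\label{thm:bkms}
Over any $n$-point domain in $\R^d$, two deterministic players can learn halfspaces improperly with $O(d\log d\log n)$ bits, and can decide convex set disjointness with $O(d^2\log d\log n)$ bits. For each task there is a domain on which $\Omega(d\log(n/d))$ bits are needed, even with randomness.
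\end{theorem}

\begin{theorem}[Container lemma \cite{BKMS}]\label{thm:container}
For every finite $Q\subset\R^d$ and $0<\epsilon<1$ there is a family of $(d/\epsilon)^{O(d)}$ subsets of $Q$, called containers, with the following property. For every halfspace $h$, some container includes $h\cap Q$ and at most $\epsilon|Q|$ other points.
\end{theorem}

Our proof borrows several ideas. Functions whose communication cost far exceeds the size of their unambiguous certificates were built in \cite{GPW,AKK}, and hiding a certificate inside the input is the cheat sheet idea of \cite{ABK}. Nested, rescaled instances appear in the planar lower bounds of \cite{KLMY,AKZ,BKMS}. Our adversary descends from the simulation of Raz and McKenzie \cite{RM} and its version for equality by Loff and Mukhopadhyay \cite{LM}. The latter only has to make certain strings unequal. We must make their differences lie on one side of a hyperplane with small integer coefficients. For this we use a digit-by-digit measure of information, in the spirit of the local entropy averages of \cite{HS}, and a sampling argument in the style of Clarkson \cite{Cla}.

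\section{Background}

Logarithms are in base two, and in our bounds a tilde hides powers of $\log d$. There are two players, Alice and Bob, who write bits on a shared blackboard. All protocols are deterministic. The cost of a protocol is the largest number of bits written, and its output is a function of those bits. We use the standard fact that the input pairs reaching a node of the protocol form a product set.

We consider three problems. In the first two, a domain $U\subset\R^d$ of at most $n$ points is known in advance.
\begin{itemize}
\item \emph{Proper learning.} Each player holds a set of labeled points of $U$, and some halfspace is consistent with both sets. The players must output such a halfspace. This is centralized collaborative learning with $\epsilon<1/n$, where each player's distribution is uniform on that player's data.
\item \emph{Convex set disjointness.} Each player holds a subset of $U$. They must decide whether the two convex hulls are disjoint.
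\item \emph{LP feasibility.} Each player holds a subset of a known family of at most $n$ linear inequalities on $\R^d$. They must decide whether one point satisfies both subsets.
\end{itemize}
A lower bound for two players also holds for any larger number, since the additional players can be given copies of Bob's data. The following reductions are routine.

\begin{lemma}\label{lem:reduce}
LP feasibility for a family of $n'$ inequalities on $\R^{d-1}$ reduces, with no communication, to convex set disjointness on a domain of at most $2n'+2$ points in $\R^d$. On any domain, convex set disjointness costs at most two bits more than proper learning.
\end{lemma}

For random variables $Z,\cG$ on a finite space, $\Pr[Z\mid\cG]$ denotes the conditional probability of the realized value of $Z$ given the realized value of $\cG$. It is itself a random variable. Our only probabilistic tool says that a forecaster rarely does much better than the true conditional probabilities.

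\begin{lemma}\label{lem:forecast}
Let $Z_1,\dots,Z_N$ and $\cG_1,\dots,\cG_N$ be random variables such that $\cG_{s+1}$ determines $\cG_s$ and $Z_s$. Let $\psi_s$ be a probability vector on the values of $Z_s$ that is determined by $\cG_s$. Then
\[
R=\prod_{s}\frac{\psi_s(Z_s)}{\Pr[Z_s\mid\cG_s]}
\]
has expectation at most $1$. In particular, $R\le 2^\eta$ except with probability $2^{-\eta}$.
\end{lemma}

\begin{proof}
Given $\cG_N$, the last factor has expectation at most $1$ and the other factors are fixed. Use induction and then Markov's inequality.
\end{proof}

\section{Communication-aware proper learning}

We begin with the upper bound that our lower bound will match. The protocol for convex set disjointness in Theorem~\ref{thm:bkms} decides whether a separator exists. Combining containers with a binary search also finds one.

\begin{proposition}\label{prop:upper}
With $O(d^2\log d\log n)$ bits, two players can decide LP feasibility and output a feasible point when there is one. The same bound holds for proper learning.
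\end{proposition}

\begin{proof}
Consider the nonempty flats cut out by at most $d$ of the boundary hyperplanes, including $\R^d$ itself. Fix a generic point $z_0$, so that distinct flats are at distinct distances from it. Let $Q$ be the set of projections of $z_0$ to these flats, so $|Q|\le(n+1)^d$. Let $K_1,K_2$ be the players' polyhedra. If they meet, the point $z^*$ of $K_1\cap K_2$ nearest to $z_0$ lies in $Q$.

While $|Q|\ge2$, the players proceed as follows. Let $Q'$ consist of the $\lceil|Q|/2\rceil$ points of $Q$ nearest to $z_0$, and let $B$ be the smallest closed ball about $z_0$ containing $Q'$. Apply Theorem~\ref{thm:container} to $Q'$ with $\epsilon=1/4$. Player $i$ names a container of size at most $3|Q'|/4$ that includes $K_i\cap Q'$, if there is one. If a container is named, the points of $Q'$ outside it are deleted.

If none is named, then $K_1\cap B$ meets $K_2\cap B$. Otherwise these sets would lie in disjoint halfspaces, one of which holds at most half of $Q'$. Hence $z^*\in B$, and the players delete $Q\setminus Q'$.

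Each round costs $O(d\log d)$ bits, keeps $z^*$, and deletes at least $|Q|/8$ points. After $O(d\log n)$ rounds at most one point remains, and each player checks it. For proper learning, an example $(u,b)$ with $b\in\{0,1\}$ gives the inequality $(2b-1)\,z\cdot(u,1)\ge1$ on $z\in\R^{d+1}$.
\end{proof}

Table~\ref{tab:summary} compares this bound with the earlier lower bounds and with ours.

\begin{table}[h]
\centering
\caption{Deterministic Communication Costs in Bits, for $n\ge2^{d^2}$}
\label{tab:summary}
\def\arraystretch{1.4}
\begin{tabular}{l|c|c|c|}
\cline{2-4}
 & \textbf{Upper Bound} & \textbf{Lower Bound in \cite{BKMS}} & \textbf{Our Lower Bound}\\ \cline{2-4}
Improper learning & $O(d\log d\log n)$ & $\Omega(d\log n)$ & -- \\ \cline{2-4}
Proper learning & $O(d^2\log d\log n)$ & $\Omega(d\log n)$ & $\Omega(d^2\log n/\log^4d)$\\ \cline{2-4}
Disjointness, LP & $O(d^2\log d\log n)$ & $\Omega(d\log n)$ & $\Omega(d^2\log n/\log^4d)$\\ \cline{2-4}
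\end{tabular}
\end{table}

\subsection{A hard problem on trees}

From now on $d$ is sufficiently large and $n\ge2^{d^2}$. Let $L$ be the largest multiple of $100$ with $dL\le\log n$, and set
\[
W=\lfloor d/4\rfloor,\quad r=\lfloor W/2000\rfloor,\quad m=\lfloor d/20\rfloor,\quad \ell=WL,\quad M=\ell/100,\quad K=2^{5L}.
\]
Then $L\ge r$ and $M=\Theta(\log n)$.

A \emph{row} is a vector in $\Z^W$ whose entries have the form $\sum_{s=0}^{L-1}b_s3^s$ with $b_s\in\{0,1\}$. Let $\Sigma$ be the set of rows, so $|\Sigma|=2^\ell$. Let $\cA$ be the set of $\alpha\in\Z^W$ with at most $r+1$ nonzero entries and $\|\alpha\|_1\le K$. Note that $|\alpha\cdot x|<2^{7L}$ for $\alpha\in\cA$ and $x\in\Sigma$. A \emph{certificate} is a pair $(\alpha,\theta)$ with $\alpha\in\cA$, $\theta\in\Z^r$, and $\|\theta\|_\infty\le2^{7L}$. The set $\cC$ of certificates satisfies
\[
|\cC|\le\big(W(2K+1)\big)^{r+1}\big(2^{7L+1}+1\big)^r\le2^{16rL}\le2^{0.8M}.
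\]
Let $\F$ be the field of size $q=2^M$, and fix a surjection $\Gamma:\F\to\cC$.

Suppose Alice holds rows $x_1,\dots,x_r$ and Bob holds rows $y_1,\dots,y_r$. A certificate is
\begin{align*}
\text{\emph{valid for Alice at $i$}}\quad&\text{if }\alpha\cdot x_i=\theta_i\text{ and }\alpha\cdot x_j<\theta_j\text{ for all }j\ne i,\\
\text{\emph{valid for Bob at $i$}}\quad&\text{if }\alpha\cdot y_i=\theta_i\text{ and }\alpha\cdot y_j>\theta_j\text{ for all }j\ne i.
\end{align*}

The inputs of height $h$ form a set $\Omega_h$, the same for both players:
\[
\Omega_0=\{1,\dots,2^{6M}\},\qquad \Omega_h=\big(\Sigma\times\F^8\times\Omega_{h-1}\big)^r.
\]
Thus an input has $r$ \emph{blocks}, each made of a row, a \emph{share}, and an input of smaller height. We view it as a labeled $r$-ary tree. Write $X=(x_i,u_i,\omega_i)_{i\in[r]}$ for Alice's input and $Y=(y_i,v_i,\omega'_i)_{i\in[r]}$ for Bob's. Call $i$ \emph{special} if $x_i=y_i$ and the certificate $\Gamma(\ip{u_i}{v_i})$ is valid at $i$ for both players. In that case $x_j\ne y_j$ for all $j\neq i$, so at most one index is special.

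Define partial functions $f_h$ on $\Omega_h\times\Omega_h$ as follows. Let $f_0(\omega,\omega')=1$ if $\omega\le\omega'$, and $0$ otherwise. For $h\ge1$ let
\[
f_h(X,Y)=f_{h-1}(\omega_i,\omega'_i)\qquad\text{if $i$ is special and the right side is defined.}
\]
Otherwise $f_h(X,Y)$ is undefined. When $f_m(X,Y)$ is defined, the special indices trace a \emph{special path} from the root to a leaf.

\subsection{Encoding the tree as a linear program}

Separate variables for the rows of each level would need dimension $mW$. We instead store the special rows of all levels in one vector $w$, at decreasing scales. A constraint at a deep level must then subtract the rows stored above it. Those rows take $\Theta(d\log n)$ bits to describe, but the constraint needs only their inner products with one certificate. Each such product has $O(L)$ bits. This is why certificates must have small entries.

\begin{proposition}\label{prop:lp}
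There is a family of at most $n/4$ inequalities on $\R^{d-1}$, and a rule by which each player selects inequalities from it using only that player's input, such that the following holds. Whenever $f_m(X,Y)$ is defined, the selected system is feasible if and only if $f_m(X,Y)=1$.
\end{proposition}

\begin{proof}
The variables are $w\in\R^{W+r}$, five scalars $a_t,b_t,\mu_t,\nu_t,z_t$ for each $t\in[m]$, and $z_{m+1}$. There are at most $d-1$ of them. A node at level $t$ is a path $\pi=(\pi_1,\dots,\pi_{t-1})\in[r]^{t-1}$. Put
\[
Q_t(i)=i^2-2ia_t+b_t,\qquad Q(\pi)=\sum_{s<t}Q_s(\pi_s).
\]
Extend the $i$th row of a node to $\hat x_i=(x_i,e_i)\in\Z^{W+r}$, and write a certificate as $c=(\alpha,-\theta)$, so that $c\cdot\hat x_i=\alpha\cdot x_i-\theta_i$. In real arithmetic we identify shares with the integers $1,\dots,q^8$. Let $\Lambda=q^{16}+r^2+1$. The positive constants $N$ and $B$ are chosen below.

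\emph{The constraints.} Fix a node $\pi$ at level $t\le m$ and shares $u,v$, and let $c=\Gamma(\ip uv)$. For $s<t$, a player computes the inner product $\sigma_s$ of $c$ with that player's own extended row number $\pi_s$ at node $(\pi_1,\dots,\pi_{s-1})$. The player then forms the affine function
\[
\Phi=\Lambda N^t\Big(c\cdot w-\sum_{s<t}N^{-s}\sigma_s\Big)+u^2-2u\mu_t-v^2+2v\nu_t-z_t.
\]
For each $i\in[r]$, Alice lets $u$ be her $i$th share at $\pi$. For every $v$ that makes $c$ valid for her at $i$, she selects
\[
\Phi+Q_t(i)\le B\,Q(\pi).
\]
For each $i\in[r]$, Bob lets $v$ be his $i$th share at $\pi$. For every $u$ that makes $c$ valid for him at $i$, he selects
\[
-\Phi\le B\,Q(\pi).
\]
At a leaf $\pi$, where they hold integers $\omega$ and $\omega'$, Alice selects $\omega-z_{m+1}\le B\,Q(\pi)$ and Bob selects $z_{m+1}-\omega'\le B\,Q(\pi)$.

A constraint at level $t\le m$ is determined by its owner, by $\pi,i,u,v$, and by integers $\sigma_s$ with $|\sigma_s|\le2^{7L+1}$. Counting the leaves too, the family has size at most $2(m+1)r^mq^{16}2^{9Lm}\le2^{dL-2}\le n/4$.

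Let $i_1^*,\dots,i_m^*$ be the special path. Let $\hat x_t^*$ be the common extended special row at level $t$, and let $u_t^*,v_t^*$ be the shares in its block.

\emph{A feasible system implies $f_m=1$.} At the level-$t$ node of the special path, both players select a constraint for $(i_t^*,u_t^*,v_t^*)$. Their special rows agree at all earlier levels, so the two constraints contain the same function $\Phi$. Adding them gives
\[
Q_t(i_t^*)\le2B\sum_{s<t}Q_s(i_s^*).
\]
By induction $Q_t(i_t^*)\le0$ for all $t$. Adding the two constraints at the special leaf then gives $\omega\le\omega'$.

\emph{If $f_m=1$, the system is feasible.} Take
\[
w=\sum_{t\le m}N^{-t}\hat x_t^*,\quad a_t=i_t^*,\quad b_t=(i_t^*)^2,\quad\mu_t=u_t^*,\quad\nu_t=v_t^*.
\]
Choose $z_t$ so that the function $\Phi$ for $(u_t^*,v_t^*)$ on the special path vanishes. Let $z_{m+1}$ be Alice's integer at the special leaf, which satisfies both constraints there. Now $Q_t(i)=(i-i_t^*)^2$. So $Q(\pi)=0$ on the special path and $Q(\pi)\ge1$ elsewhere.

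Choose $N$ so large that $\Lambda\,|\sum_{s>t}N^{t-s}c\cdot\hat x_s^*|\le1/4$ for all inputs, levels, and certificates. At the level-$t$ node of the special path we then have
\[
\Phi=\Lambda\,c\cdot\hat x_t^*+(u-u_t^*)^2-(v-v_t^*)^2+e,\qquad|e|\le1/2.
\]
Consider a constraint of Alice at this node. If $i\ne i_t^*$, validity gives $c\cdot\hat x_t^*\le-1$, so $\Phi+Q_t(i)\le-\Lambda+q^{16}+1/2+r^2<0$. If $i=i_t^*$, then $u=u_t^*$ and $c\cdot\hat x_t^*=Q_t(i)=0$. In this case $\Phi\le-1/2$ when $v\ne v_t^*$, and $\Phi=0$ when $v=v_t^*$.

Consider a constraint of Bob. If $i\ne i_t^*$, validity gives $c\cdot\hat x_t^*\ge1$, so $\Phi>0$. If $i=i_t^*$, then $v=v_t^*$ and $c\cdot\hat x_t^*=0$. In this case $\Phi\ge1/2$ when $u\ne u_t^*$, and $\Phi=0$ when $u=u_t^*$.

Off the special path, every right side is at least $B$. The left sides do not involve $B$ and there are finitely many inputs, so one large $B$ satisfies all of these constraints for all inputs.
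\end{proof}

\section{Communication lower bound for proper learning}

It remains to show that each of the $m$ levels costs $\tilde\Omega(r\ell)$ bits. Call $S\subseteq\Omega_h$ \emph{dense} if $|S|\ge2^{-5M}|\Omega_h|$. A protocol \emph{solves $f_h$ on $S$} if it is correct on each pair in $S\times S$ where $f_h$ is defined. On the other pairs of $S\times S$ it runs and gives an arbitrary answer. Let
\[
T=\lfloor\gamma r/\log^4r\rfloor,
\]
where $\gamma>0$ is a small absolute constant fixed in Lemma~\ref{lem:release}.

Fix $h\ge1$ and a protocol that solves $f_h$ on a dense set $S$. Let Alice's input $X$ be uniform on $S$. This is the only randomness in the argument. The adversary starts by giving Bob the same input. It runs the protocol for $T$ steps of $M$ bits each, and between steps it changes Bob's input on a growing set of \emph{released} rows. It keeps the differences on those rows on one side of a hyperplane, so that any unreleased index can still be made special.

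\subsection{Information at each digit}

For $E\subseteq[r]$, let $X^{-E}$ be $X$ with the rows $x_j$, $j\in E$, erased. The shares and smaller inputs are not erased. Let $x_{E,s}$ be the array of coefficients of $3^s$ in the rows in $E$, and let $x_{E,>s}$ list their higher digits.

A \emph{history} is a sequence $H_0,\dots,H_T$ of functions of $X$, where $H_0$ is empty and $H_t$ extends $H_{t-1}$ in one of at most $2^{2M}$ ways. For disjoint $F,J\subseteq[r]$ define
\[
P_t(J\mid F)=\prod_{s=0}^{L-1}\Pr\big[x_{J,s}\ \big|\ H_t,\ X^{-(F\cup J)},\ x_{F\cup J,>s}\big],\qquad
\df_t(J\mid F)=|J|\ell+\log P_t(J\mid F).
\]
We write $j$ for $\{j\}$. The \emph{deficiency} $\df_t(j\mid F)$ is a function of $X$. It measures how predictable row $j$ is when it is read from its top digit down, with the rows in $F$ revealed at the same pace. Let $\eta=5r$.

\begin{lemma}\label{lem:typical}
For every history, with probability at least $3/4$ the following hold for all $0\le t'\le t\le T$.
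\begin{enumerate}
\item[(a)] $\df_0(j\mid\emptyset)\le6M$ for all $j$, and $\df_t(j\mid F)\ge-\eta$ whenever $j\notin F$.
\item[(b)] $\df_t(j\mid F')\le\df_t(j\mid F)+\eta$ whenever $F\subseteq F'$ and $j\notin F'$.
\item[(c)] For all disjoint $F$ and $J$,
\[
\sum_{j\in J}\df_t\big(j\mid F\cup J\setminus j\big)\le\sum_{j\in J}\big(\df_{t'}(j\mid F)+\eta\big)+2M(t-t')+3\eta.
\]
\end{enumerate}
\end{lemma}

We call such an $X$ \emph{typical}. One message can raise the deficiency of every row at once. Part (c) says that once the other rows of $J$ are released, the message is charged only once to all of $J$. This lets us keep all deficiencies low while releasing few rows.

Let $\beta=\ell/(10\log r)$, let $\mathrm{pop}(t)$ be the number of ones in the binary expansion of $t$, and put
\[
g_t=6M+3\beta\cdot\mathrm{pop}(t).
\]
For $t\le T$ we have $g_t\le\ell/2$. Let $F_0=\emptyset$. For $t\ge1$, let $F_t$ be the first, in a fixed order, of the smallest supersets of $F_{t-1}$ satisfying
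\begin{equation}\label{eq:release}
\df_t(j\mid F_t)\le g_t\qquad\text{for all }j\notin F_t.
\end{equation}
Such a set exists because $[r]$ qualifies, and its definition does not involve the history after time $t$. For typical $X$, part (a) gives \eqref{eq:release} at $t=0$ as well.

\begin{lemma}\label{lem:release}
If $\gamma$ is small enough, then $|F_T|\le r/2$ for every typical $X$.
\end{lemma}

\subsection{The adversary}

Algorithm~\ref{alg:adv} defines the history that we use, one step at a time and for all $X\in S$ at once. The value $H_t$ determines a node of the protocol and a set $\cB_t\subseteq S$ of inputs for Bob. For $F\subseteq[r]$, let $Y(t,F)$ be the first $Y\in\cB_t$, in a fixed order, with $Y^{-F}=X^{-F}$, if there is one. Note that $Y(t,F)$ is a function of $H_t$ and $X^{-F}$ alone.

We say that $\alpha\in\cA$ has \emph{margin $\tau$ on $F$} for $(X,Y)$ if $\alpha\cdot(y_j-x_j)\ge\tau K$ for all $j\in F$. Let $\tau_t=(64r)^{-t}$. Since $T\log(64r)\le r\le L$, we have $\tau_t\ge2^{-L}$ for all $t\le T$.

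\begin{algorithm}[h]
\caption{Adversary for One Level}
\label{alg:adv}
\KwIn{a protocol on $S\times S$, Alice's input $X\in S$}
\KwOut{a history $H_0,\dots,H_T$}
Start at the root of the protocol, with $H_0$ empty and $\cB_0=S$\;
\For{$t=0,\dots,T-1$}{
Compute $F_t$, and let $Y_t=Y(t,F_t)$\;
Let $\alpha_t$ be the first vector of $\cA$ with margin $\tau_t$ on $F_t$ for $(X,Y_t)$\;
Let $\theta_t\in\Z^r$ list the inner products of $\alpha_t$ with the rows of $Y_t$\;
Continue the protocol on $(X,Y_t)$ for $M$ bits, or until it halts\;
Obtain $H_{t+1}$ by appending $(\alpha_t,\theta_t)$ and these bits to $H_t$\;
Let $\cB_{t+1}$ be the set of $Y\in\cB_t$ on which Bob sends the same bits and whose rows have inner products $\theta_t$ with $\alpha_t$\;
}
\end{algorithm}

If $Y_t$ or $\alpha_t$ does not exist, the step \emph{fails}. It then appends a failure symbol and sets $\cB_{t+1}=\emptyset$. A step has at most $|\cC|2^M+1\le2^{2M}$ outcomes, so this is a history. As long as no step fails, $(X,Y)$ reaches the current node for every $Y\in\cB_t$. Also $Y_t\in\cB_{t+1}$, so $Y(t+1,F')$ exists for every $F'\supseteq F_t$.

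A good $\alpha$ can be missing only if some convex combination of the differences $y_j-x_j$ is nearly zero. If a newly released row dominates that combination, then its digits can be read off one by one, and low deficiency makes this unlikely. If no new row dominates, the previous $\alpha$ keeps the combination away from zero. The next two lemmas make this precise. We write $\lambda(F)=\sum_{i\in F}\lambda_i$.

\begin{lemma}\label{lem:spread}
With probability at least $3/4$, the following holds for all $1\le t\le T$, all $F\subset F'\subseteq[r]$, all $j\in F'\setminus F$, and all $\lambda\in[0,1]^{F'}$ whose entries are multiples of $2^{-3L}$. If $\df_{t-1}(j\mid F)\le\ell/2$, $\lambda_j\ge\frac1{2r}$, $\lambda(F)\le\frac1{12r}$, and $Y=Y(t,F')$ exists, then
\[
\Big\|\sum_{i\in F'}\lambda_i(y_i-x_i)\Big\|_\infty>\frac1{16r}.
\]
\end{lemma}

Call $X$ \emph{good} if it is typical and satisfies the conclusion of Lemma~\ref{lem:spread}. At least half of $S$ is good.

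\begin{lemma}\label{lem:margin}
If $X$ is good, then no step fails. Moreover, for all $1\le t\le T$ and $F'\supseteq F_{t-1}$, some $\alpha\in\cA$ has margin $\tau_t$ on $F'$ for $(X,Y(t,F'))$.
\end{lemma}

\subsection{Communication cost of the tree problem}

After $T$ steps we pick an unreleased index, make it special, and pass to its subtree.

\begin{proposition}\label{prop:level}
Let $h\ge1$. If a protocol of cost $C$ solves $f_h$ on a dense set, then some protocol of cost at most $\max\{C-TM,0\}$ solves $f_{h-1}$ on a dense set.
\end{proposition}

\begin{proof}
\emph{Choosing the index.} Fix the most common value of $(H_T,F_{T-1})$ among good inputs, and let $S_1$ be the set of good inputs with that value. Its density in $\Omega_h$ is at least
\[
2^{-5M-1-2MT-r}\ge2^{-Mr/2}.
\]
The set $S_1$ lies in the product of its projections to the $r$ blocks. By Lemma~\ref{lem:release}, at least $r/2$ indices lie outside $F_{T-1}$. So for some $i\notin F_{T-1}$, the projection $P$ of $S_1$ to block $i$ has density at least $2^{-M}$ in $\Sigma\times\F^8\times\Omega_{h-1}$.

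\emph{Choosing the certificate.} For each $b\in P$, pick $X_b\in S_1$ whose $i$th block is $b$. Let $Y_b=Y(T,[r]\setminus i)$, computed for $X=X_b$. Then $Y_b\in\cB_T$, and its $i$th block is also $b$. Lemma~\ref{lem:margin} gives $\alpha\in\cA$ with $\alpha\cdot(y_j-x_j)\ge\tau_TK\ge2$ for all $j\ne i$. Set $\theta_i=\alpha\cdot x_i$, and $\theta_j=\alpha\cdot x_j+1$ for $j\ne i$. The certificate $(\alpha,\theta)$ is valid at $i$ for Alice holding $X_b$ and for Bob holding $Y_b$.

Keep only the blocks $b$ with the most common certificate $c$, and among them those with the most common row $x$. This leaves a set $R\subseteq\F^8\times\Omega_{h-1}$ of density $\rho\ge q^{-2}$ such that $c$ serves every block $(x,u,\omega)$ with $(u,\omega)\in R$.

\emph{Choosing the shares.} Fix $a\in\F$ with $\Gamma(a)=c$. For a nontrivial additive character $\chi$ of $\F$, the matrix $(\chi(\ip uv))_{u,v\in\F^8}$ has spectral norm $q^4$. Expanding the indicator of $\ip uv=a$ in characters shows that every $A\subseteq\F^8$ satisfies
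\[
\#\{(u,v)\in A^2:\ip uv=a\}\ge|A|^2/q-q^4|A|.
\]
Apply this to $A=\{u:(u,\omega)\in R\}$ and average over $\omega\in\Omega_{h-1}$. By convexity, the average count is at least $q^{15}\rho^2-q^{12}\rho\ge q^{15}\rho^2/2$. In total, at most $2q^{15}$ pairs have $\ip uv=a$. So for one such pair $(u,v)$, the set
\[
S'=\{\omega:(u,\omega)\in R\text{ and }(v,\omega)\in R\}
\]
has density at least $\rho^2/4\ge2^{-5M}$.

\emph{The new protocol.} Given $\omega,\omega'\in S'$, Alice forms $X_{(x,u,\omega)}$ and Bob forms $Y_{(x,v,\omega')}$. Their $i$th rows are equal, their $i$th shares encode $c$, and $c$ is valid at $i$ for both. So $i$ is special, and $f_h$ equals $f_{h-1}(\omega,\omega')$ on this pair whenever the latter is defined. Alice's input lies in $S_1$ and Bob's lies in $\cB_T$, so the pair reaches the node determined by $H_T$. That node is a leaf or has depth $TM$. The players run the protocol from there.
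\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For all sufficiently large $d$ and all $n\ge2^{d^2}$, there is a domain of at most $n$ points in $\R^d$ on which every deterministic protocol for proper learning of halfspaces, or for convex set disjointness, communicates
\[
\Omega\left(\frac{d^2\log n}{\log^4d}\right)
\]
bits. The same holds for LP feasibility with some family of at most $n$ inequalities on $\R^d$.
\end{theorem}

\begin{proof}
Suppose a protocol of cost at most $mTM$ solves $f_m$ on $\Omega_m$. Applying Proposition~\ref{prop:level} $m$ times gives a protocol of cost zero that solves $f_0$ on a dense set. That set has at least two elements, so $f_0$ is not constant on it, a contradiction. Hence $f_m$ costs more than
\[
mTM=\Omega\left(d\cdot\frac d{\log^4d}\cdot\log n\right)
\]
bits. Proposition~\ref{prop:lp} transfers this bound to LP feasibility. Lemma~\ref{lem:reduce} transfers it to the other two problems, on a domain of at most $n/2+2\le n$ points.
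\end{proof}

Together with Theorem~\ref{thm:bkms} and Proposition~\ref{prop:upper}, this determines all three costs.

\begin{corollary}
For $n\ge2^{d^2}$, the worst-case deterministic two-party communication cost of proper learning of halfspaces, of convex set disjointness, and of LP feasibility is $\tilde\Theta(d^2\log n)$. The corresponding cost of improper learning is $\tilde\Theta(d\log n)$.
\end{corollary}

\appendix

\section*{Appendix A: Reductions Between the Problems}

\subsubsection*{Proof of Lemma~\ref{lem:reduce}}
\begin{proof}
Write each inequality as $g\le0$, and identify affine functions on $\R^{d-1}$ with their coefficient vectors in $\R^d$. There are finitely many subsystems. So by Farkas' lemma there is $\kappa>0$ such that every infeasible subsystem stays infeasible when each $g$ is replaced by $g-\kappa$. Let $\xi>0$ be small.

If Alice holds $G_1$, her points are the functions $g-\kappa$ for $g\in G_1$, and the constant function $-\xi$. If Bob holds $G_2$, his points are the functions $\kappa-g$ for $g\in G_2$, and the zero function. At most $2n'+2$ points arise in this way.

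If $z$ is feasible, evaluation at $z$ is a linear functional that is negative on Alice's points and nonnegative on Bob's. So the hulls are disjoint. If the system is infeasible, Farkas' lemma gives nonnegative multipliers with
\[
\sum_{g\in G_1}\lambda_g(g-\kappa)+\sum_{g\in G_2}\lambda'_g(g-\kappa)\equiv1.
\]
Equivalently,
\[
\sum_{g\in G_1}\lambda_g(g-\kappa)+\frac1\xi\cdot(-\xi)=\sum_{g\in G_2}\lambda'_g(\kappa-g).
\]
Choose $\xi$ so that $1/\xi\ge\sum_g\lambda'_g$ for each of the finitely many infeasible inputs. Divide both sides by the total weight on the left. The left side becomes a convex combination of Alice's points. The right side becomes a convex combination of Bob's points once the remaining weight is put on zero. So the hulls meet.

For the second claim, Alice labels her points $0$ and Bob labels his points $1$. They run the proper learner for at most its worst-case cost. If it outputs a halfspace, each player sends one bit saying whether that halfspace is consistent with the player's points. Both answer yes exactly when the hulls are disjoint.
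\end{proof}

\section*{Appendix B: Communication Lower Bound for Proper Learning}

\subsubsection*{Proof of Lemma~\ref{lem:typical}}
\begin{proof}
Each inequality below fails with probability at most $2^{-\eta}$. Over all choices of sets and times there are $O(T^2r3^r)$ of them, so all hold with probability at least $3/4$. In each use of Lemma~\ref{lem:forecast}, digits are read from $s=L-1$ down to $s=0$. The conditioning in the definition of $P_t$ then grows at each digit and determines the digits already read, as that lemma requires.

(a) We have $P_0(j\mid\emptyset)=\Pr[x_j\mid X^{-j}]$. Its expectation is the number of values taken by $X^{-j}$ divided by $|S|$, which is at most $2^{5M-\ell}$. Markov's inequality gives $\df_0(j\mid\emptyset)\le5M+\eta\le6M$. Lemma~\ref{lem:forecast} with the uniform forecast gives $2^{-\ell}\le2^\eta P_t(j\mid F)$, which is the second claim.

(b) At each digit, the conditioning in $P_t(j\mid F')$ is a function of the conditioning in $P_t(j\mid F)$. So the factors of the former are forecasts for the latter, and $P_t(j\mid F')\le2^\eta P_t(j\mid F)$.

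(c) Let $E=F\cup J$. We combine three inequalities.

First, $P_t(J\mid F)$ and all of the $P_t(j\mid E\setminus j)$ for $j\in J$ use the same conditioning. Forecasting $x_{J,s}$ by the product of its marginals gives
\begin{equation}\label{eq:c1}
\sum_{j\in J}\df_t(j\mid E\setminus j)\le\df_t(J\mid F)+\eta.
\end{equation}

Second, let $\bar P_t=\prod_s\Pr[x_{F,s}\mid H_t,X^{-E},x_{E,>s},x_{J,s}]$. By the chain rule, $P_t(J\mid F)\,\bar P_t=\Pr[X\mid H_t,X^{-E}]$. Since $H_t$ is a function of $X$ and extends $H_{t'}$,
\[
P_t(J\mid F)\,\bar P_t=\frac{P_{t'}(J\mid F)\,\bar P_{t'}}{\Pr[H_t\mid H_{t'},X^{-E}]}.
\]
The uniform forecast on the extensions of $H_{t'}$ shows that the denominator is at least $2^{-2M(t-t')-\eta}$. The factors of $\bar P_{t'}$ are forecasts for those of $\bar P_t$, so $\bar P_{t'}\le2^\eta\bar P_t$. Hence
\begin{equation}\label{eq:c2}
\df_t(J\mid F)\le\df_{t'}(J\mid F)+2M(t-t')+2\eta.
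\end{equation}

Third, the chain rule within each digit gives
\[
P_{t'}(J\mid F)=\prod_{j\in J}\prod_s\Pr\big[x_{j,s}\mid H_{t'},X^{-E},x_{E,>s},x_{J\cap[j-1],s}\big].
\]
For each $j$, the conditioning here is a function of the conditioning in $P_{t'}(j\mid F)$. So the inner product over $s$ is at most $2^\eta P_{t'}(j\mid F)$, and
\begin{equation}\label{eq:c3}
\df_{t'}(J\mid F)\le\sum_{j\in J}\big(\df_{t'}(j\mid F)+\eta\big).
\end{equation}
Inequalities \eqref{eq:c1}, \eqref{eq:c2}, and \eqref{eq:c3} give (c).
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:release}}
\begin{proof}
Fix a typical $X$ and $1\le t\le T$. Let $2^v$ be the largest power of two dividing $t$. We show that $|F_t\setminus F_{t-1}|=O(2^v\log^3r)$.

Put $t'=t-2^v$, $F=F_{t'}$, and $g=g_{t'}$. Then $F\subseteq F_{t-1}$ and $g_t=g+3\beta$. For $J\subseteq[r]\setminus F$ and $j\notin F\cup J$, let
\[
\varphi(j\mid J)=\df_t(j\mid F\cup J)+\eta.
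\]
This is nonnegative by Lemma~\ref{lem:typical}(a). Let $a=\lceil2M2^v/\beta\rceil=O(2^v\log r)$. By Lemma~\ref{lem:typical}(c) and \eqref{eq:release} at time $t'$, every $J\subseteq[r]\setminus F$ of size $a+1$ satisfies
\[
\frac1{a+1}\sum_{j\in J}\varphi(j\mid J\setminus j)\le g+\beta+5\eta\le g+2\beta.
\]

Let $E\subseteq[r]\setminus F$ have more than $a$ elements. Averaging the last inequality over all $J\subseteq E$ of size $a+1$ shows that for some $J'\subset E$ of size $a$, the average of $\varphi(j\mid J')$ over $j\in E\setminus J'$ is at most $g+2\beta$. By Markov's inequality, the set $E'=\{j\in E\setminus J':\varphi(j\mid J')>g_t\}$ satisfies
\[
|E'|\le\frac{g+2\beta}{g+3\beta}\,|E|\le\Big(1-\frac\beta\ell\Big)|E|=\Big(1-\frac1{10\log r}\Big)|E|.
\]

Start with $E=[r]\setminus F$, and replace $E$ by $E'$ until $|E|\le a$. This takes $O(\log^2r)$ rounds. Let $J^*$ be the union of the final $E$ and all the sets $J'$ used, so $|J^*|=O(2^v\log^3r)$. Every $j\notin F_{t-1}\cup J^*$ was dropped in some round, and in that round $\df_t(j\mid F\cup J')\le g_t-\eta$. By Lemma~\ref{lem:typical}(b), $\df_t(j\mid F_{t-1}\cup J^*)\le g_t$. Thus $F_{t-1}\cup J^*$ satisfies \eqref{eq:release}, and the minimality of $F_t$ gives $|F_t\setminus F_{t-1}|\le|J^*|$.

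The sum of $2^v$ over $t\le T$ is at most $T\log(2T)$. So $|F_T|=O(T\log^4r)$, which is at most $r/2$ when $\gamma$ is small enough.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:spread}}
\begin{proof}
Fix $t,F,F',j$, and a vector $\lambda$ with $\lambda_j\ge\frac1{2r}$ and $\lambda(F)\le\frac1{12r}$. Also fix a number $e\le2^{2M}$. Let $Y$ be the input that $Y(t,F')$ would be if $H_t$ were the $e$th extension of $H_{t-1}$. Both $Y$ and its existence are determined by $H_{t-1}$ and $X^{-F'}$, and hence by
\[
\cG=\big(H_{t-1},X^{-(F\cup j)}\big).
\]
Let $\mathcal E$ be the event that $Y$ exists and $\|\sum_{i\in F'}\lambda_i(y_i-x_i)\|_\infty\le\frac1{16r}$. Note that $\frac1{16r}\le\lambda_j/8$ and $\lambda(F)\le\lambda_j/6$.

Fix a digit $s$ and a coordinate $c\in[W]$, and consider
\[
V=\sum_{i\in F\cup j}\lambda_i\big(x_i(c)\bmod3^{s+1}\big),\qquad
\tilde V=V+\sum_{i\in F'}\lambda_i\big(y_i(c)-x_i(c)\big).
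\]
In $\tilde V$ the digits $0,\dots,s$ of the rows in $F\cup j$ cancel. So $\tilde V$ is a function of $\cG$ and $x_{F\cup j,>s}$. On $\mathcal E$ we have $|\tilde V-V|\le\lambda_j/8$.

If digit $s$ of $x_j(c)$ is $1$, then $V\ge\lambda_j3^s$. If it is $0$, then since all digits are $0$ or $1$,
\[
V<\lambda_j\frac{3^s}2+\lambda(F)\frac{3^{s+1}}2\le\frac34\lambda_j3^s.
\]
So on $\mathcal E$ the digit is $1$ exactly when $\tilde V\ge\frac78\lambda_j3^s$.

This rule guesses $x_{j,s}$ from $\cG$ and $x_{F\cup j,>s}$, and on $\mathcal E$ it is right for every $s$. When $Y$ does not exist, let it guess arbitrarily. Lemma~\ref{lem:forecast}, with point masses on these guesses as the forecasts, gives
\[
\mathbb E\left[\frac{\mathbf 1_{\mathcal E}}{P_{t-1}(j\mid F)}\right]\le1.
\]
When $\df_{t-1}(j\mid F)\le\ell/2$, the denominator is at most $2^{-\ell/2}$. So the probability that this happens together with $\mathcal E$ is at most $2^{-\ell/2}$.

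There are at most $T\cdot3^r\cdot r\cdot2^{4rL}\cdot2^{2M}\le2^{\ell/10}$ choices of $(t,F,F',j,\lambda,e)$. The true $H_t$ is one of the extensions considered, so a union bound completes the proof.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:margin}}
\begin{proof}
Step $0$ does not fail, because $Y_0=X$ and the margin condition on $F_0=\emptyset$ is empty. Let $1\le t\le T$, and suppose that steps $0,\dots,t-1$ did not fail. We prove the second claim for $t$. Taking $F'=F_t$ then shows that step $t$, if there is one, does not fail.

Let $F=F_{t-1}\subseteq F'$, where we may assume that $F'$ is nonempty. The input $Y=Y(t,F')$ exists. Put $\Delta_i=y_i-x_i$. Since $Y\in\cB_t$, its rows have the same inner products with $\alpha_{t-1}$ as the rows of $Y_{t-1}$. Therefore
\[
\alpha_{t-1}\cdot\Delta_i\ge\tau_{t-1}K\quad\text{for }i\in F,\qquad\alpha_{t-1}\cdot\Delta_i=0\quad\text{for }i\notin F.
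\]

Let $\lambda$ be a probability vector on $F'$. If $\lambda(F)\ge\frac1{12r}$, then taking the inner product with $\alpha_{t-1}$ and using $\|\alpha_{t-1}\|_1\le K$ gives
\[
\Big\|\sum_i\lambda_i\Delta_i\Big\|_\infty\ge\frac{\tau_{t-1}}{12r}\ge2\tau_t.
\]
Otherwise some $j\in F'\setminus F$ has $\lambda_j\ge\frac{11}{12r}$, and $\df_{t-1}(j\mid F)\le\ell/2$ by \eqref{eq:release}. Round the entries of $\lambda$ down to multiples of $2^{-3L}$. This moves $\sum_i\lambda_i\Delta_i$ by at most $r2^{-3L}3^L\le\frac1{32r}$ in each coordinate, and the rounded vector meets the conditions of Lemma~\ref{lem:spread}. So again
\[
\Big\|\sum_i\lambda_i\Delta_i\Big\|_\infty\ge\frac1{16r}-\frac1{32r}\ge2\tau_t.
\]

By the minimax theorem, some $\alpha'\in\R^W$ with $\|\alpha'\|_1\le1$ has $\alpha'\cdot\Delta_i\ge2\tau_t$ for all $i\in F'$. Form the matrix with rows $\Delta_i$, $i\in F'$. The vector $(\alpha'\cdot\Delta_i)_{i\in F'}$ lies in the convex hull of the columns of this matrix and their negatives. By Carath\'eodory's theorem we may therefore take $\alpha'$ to have at most $r+1$ nonzero entries.

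Let $\alpha$ be $K\alpha'$ with each entry rounded toward zero. Then $\alpha\in\cA$, and for every $i\in F'$,
\[
\alpha\cdot\Delta_i\ge2\tau_tK-(r+1)3^L\ge\tau_tK,
\]
because $\tau_tK\ge2^{4L}$.
\end{proof}

\end{document}
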